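# Measures of error for prescribed statistics with applications to superquantile regression, coherency, and conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superquantile is not the minimizer of any expected loss, yet it minimizes a convex measure of error. We determine which other statistics do so on the square-integrable random variables. An interval-valued, translation- and scale-equivariant statistic that reproduces constants is generated by a measure of error if and only if its graph is closed. It is generated by a finite, law-invariant, coherent one if and only if its graph is closed in an explicit weaker metric. The first characterization extends to regression procedures with finitely many coefficients when the error may depend on the explanatory variables. An equivariant procedure is generated by a smooth, strongly convex error if and only if it has a finite Lipschitz constant $\Lambda$, and the least possible condition number is exactly $(\Lambda+\sqrt{\Lambda^2-1})^2$. Finally, every statistic in the first class results from minimizing a jointly convex expected loss with auxiliary variables, in general infinitely many. Three suffice for a superquantile. This gives a cone program of linear size whose population version recovers conditional superquantiles exactly in heteroscedastic linear location–scale models.

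*Keywords:* Generalized regression; Risk quadrangles; Superquantiles; Elicitability; Inverse optimization

## 1. Introduction

An analyst who builds a regression model usually knows which feature of a random loss $Y$ matters before knowing how to fit it. The feature may be a mean, a quantile, a tail average, or a robust measure of location. Generalized regression (Rockafellar, Uryasev, & Zabarankin, 2008; Rockafellar & Uryasev, 2013) proceeds in the opposite order. It starts from a convex *measure of error* $\mathcal E$ and derives the *statistic* $\operatorname{argmin}_c\mathcal E(Y-c)$. The analyst therefore faces an inverse problem: given the statistic, is there an error that generates it, and how well behaved can that error be?

For errors that are expectations, the answer is restrictive, and it excludes superquantiles (Gneiting, 2011). Rockafellar, Royset, and Miranda (2014) overcame this obstacle by constructing a convex error, not of expectation type, whose statistic is a superquantile. Other statistics have been treated one at a time; see Malandii and Uryasev (2022, 2026) and the overview of Grechuk, Malandii, Rockafellar, and Uryasev (2026). To our knowledge, the statistics that can be reached in this way have not been characterized.

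A second line of work admits auxiliary variables. A superquantile can be obtained from a mixture of quantile errors (Chun, Shapiro, & Uryasev, 2012), but an exact mixture uses a number of variables that grows with the sample (Golodnikov, Kuzmenko, & Uryasev, 2019). Fissler and Ziegel (2016) need only one auxiliary variable, at the price of a nonconvex loss; see also Frongillo and Kash (2021). Li, Zhang, and He (2026) show that the regression of Rockafellar et al. (2014) need not recover a linear conditional superquantile. They propose a criterion that does, and that requires preliminary estimates of conditional superquantiles.

The closest mathematical precedent is in control theory. Baes, Diehl, and Necoara (2008) show that every continuous map on a compact convex subset of a Euclidean space solves a jointly convex parametric program. We borrow their idea of lifting a graph by a strictly convex function. Our setting is infinite-dimensional and set-valued, and it calls for homogeneity, law invariance, monotonicity, and quantitative bounds. For the last of these we use the convex-envelope extension formula of Azagra, Le Gruyer, and Mudarra (2018); see also Wells (1973) and Taylor, Hendrickx, and Glineur (2017).

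This paper makes three contributions. First, it gives necessary and sufficient conditions for a statistic, or a regression procedure with finitely many coefficients, to be generated by an error. It does the same for scale-equivariant statistics and finite, law-invariant, coherent errors. Second, it finds the least condition number of a generating error. Third, it shows that convex expected losses with auxiliary variables reach every scale-equivariant statistic that general errors reach. These properties are achieved by different errors. The general constructions involve suprema that we do not claim are easy to evaluate, but the loss for superquantiles is explicit.

Section 2 gives definitions and the basic construction. Section 3 proves the characterizations, and Section 4 treats conditioning. Section 5 develops expected losses and applies them to tracking. Section 6 gives examples.

## 2. Statistics, regression maps, and errors

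### 2.1. Definitions

We work in $\mathcal L^2=\mathcal L^2(\Omega)$, with norm $\|\cdot\|$ and standard deviation $\sigma$. The probability space is arbitrary and may be finite. When statistics or law invariance are involved, we take $\Omega=(0,1)$ with Lebesgue measure.

A *measure of error* is a closed convex functional $\mathcal E:\mathcal L^2\to[0,\infty]$ that vanishes at $0$ and nowhere else. Let $M\ne\{0\}$ be a closed subspace of $\mathcal L^2$. Typically, $M$ is spanned by $1,h_1(X),\dots,h_m(X)$ for an explanatory vector $X$. We write $P$ for the orthogonal projection onto $M$ and set $N=I-P$.

**Definition 1.** A *regression map* $T$ assigns to each $Y\in\mathcal L^2$ a nonempty convex set $T(Y)\subset M$, with
$$T(0)=\{0\},\qquad T(Y+v)=T(Y)+v\quad\text{for }v\in M.$$
An error $\mathcal E$ *generates* $T$ if, for every $Y$,
$$\mathcal D(Y):=\inf_{v\in M}\mathcal E(Y-v)<\infty\quad\text{and}\quad T(Y)=\operatorname*{argmin}_{v\in M}\mathcal E(Y-v).$$
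A *statistic* $S$ is a regression map for $M=\mathbb R$ that depends only on the distribution of $Y$. In that case $\mathcal D$ is called the *deviation*.

The *residual set* of $T$ is $\Gamma=\{W:0\in T(W)\}$, so that $v\in T(Y)$ exactly when $Y-v\in\Gamma$. Note that $\Gamma\cap M=\{0\}$. We use *homogeneous* to mean positively homogeneous of degree one. An error is *coherent* if it is homogeneous and its regret $\mathcal V(Z)=\mathcal E(Z)+E[Z]$ is nondecreasing.

Let $q_\beta(Z)$ be the lower $\beta$-quantile of $Z$, let $\bar q_\beta(Z)=(1-\beta)^{-1}\int_\beta^1q_\tau(Z)\,d\tau$ be its superquantile, and let $\rho_\beta(u)=\max\{\beta u,(\beta-1)u\}$. For $\beta\in(0,1)$ we set
$$L_\beta(Z):=(1-\beta)\big(\bar q_\beta(Z)-E[Z]\big)=\min_t E[\rho_\beta(Z-t)].\tag{1}$$
The minimum is attained at $t=q_\beta(Z)$ (Rockafellar & Uryasev, 2013). The functional $L_\beta$ is convex, homogeneous, and unaffected by adding constants. The Cauchy–Schwarz inequality gives $0\le L_\beta\le\sigma/2$.

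We need two further standard facts. By the Hardy–Littlewood inequality,
$$\int_0^1q_\beta(Q)q_\beta(Z)\,d\beta=\sup\{E[Q'Z]:Q'\text{ is distributed as }Q\}.\tag{2}$$
Hence the left side is convex in $Z$, and $Z\mapsto q_\cdot(Z)$ is nonexpansive in $\mathcal L^2$.

Also, $\beta\mapsto L_\beta(Z)$ is concave with derivative $E[Z]-q_\beta(Z)$ almost everywhere. Convergence of concave functions on a dense set implies convergence of their derivatives wherever the limit is differentiable (Rockafellar, 1970, Theorems 10.8 and 24.5). Thus
$$L_\beta(Z_n)\to L_\beta(Z)\text{ for a dense set of }\beta\ \Longrightarrow\ q_\cdot(Z_n)-E[Z_n]\to q_\cdot(Z)-E[Z]\text{ a.e.}\tag{3}$$

### 2.2. Necessary conditions

**Proposition 1.** *Suppose that $\dim M<\infty$ and $\mathcal E$ generates $T$. Then $T$ has a closed graph, and there is a continuous convex $G:\mathcal L^2\to\mathbb R$ such that*
$$\|v\|\le G(Y)\quad\text{whenever }v\in T(Y).\tag{4}$$
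*If $M=\mathbb R$ and $\mathcal E$ is law invariant, then $G$ can be taken law invariant.*

**Proof.** The closed sets
$$\{Y:\mathcal E(Y-v)\le n\text{ for some }v\in M\text{ with }\|v\|\le n\},\qquad n=1,2,\dots,$$
cover $\mathcal L^2$. By Baire's theorem, the finite convex function $\mathcal D$ is bounded above on an open set, so it is continuous. The graph of $T$ is $\{(Y,v):\mathcal E(Y-v)\le\mathcal D(Y)\}$ and is therefore closed.

For each unit vector $v\in M$, the error has a continuous affine minorant $\langle Q,\cdot\rangle-b$ that is positive at $v$. Since $\mathcal E(0)=0$, we have $\langle Q,v\rangle>b\ge0$. By compactness of the unit sphere of $M$, finitely many such minorants satisfy $\max_i\langle Q_i,v\rangle\ge c\|v\|$ on $M$ for some $c>0$. For $v\in T(Y)$ and a suitable constant $B$, it follows that
$$\mathcal D(Y)=\mathcal E(Y-v)\ge c\|v\|-B(1+\|Y\|).$$
We take $G(Y)=(\mathcal D(Y)+B+B\|Y\|)/c$. ∎

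### 2.3. Construction of errors

In this subsection, $\dim M<\infty$, $H$ is a Hilbert space with norm $|\cdot|$, and $K\subset H$ is a convex cone containing $0$. For $A\subset K\times M$, let
$$A[w]=\operatorname{conv}\{v:(w,v)\in\operatorname{cl}A\}.$$
We define
$$\pi(w,v)=\sup_{a,\ell}\big\{\ell(v)-\tfrac12|w-a|^2\big\}.\tag{5}$$
The supremum is over $a\in K$ and affine $\ell:M\to\mathbb R$ such that $|\ell(\cdot)|\le1+\|\cdot\|$ and $\ell(v')\le\frac12|w'-a|^2$ for all $(w',v')\in A$.

**Lemma 1.** *Suppose that $\|v\|\le B(1+|w|^2)$ on $A$. Then:*

(a) *$\frac12|w|^2+\pi(w,v)$ is a supremum of affine functions whose slopes in $w$ lie in $K$;*

(b) *$0\le\pi(w,v)\le1+\|v\|$ on $K\times M$, and $\pi=0$ on $A$;*

(c) *if $w_0\in K$ and $v_0\notin A[w_0]$, then (5) admits a pair $(w_0,\ell)$ with $\ell(v_0)>0$, so that $\pi(w_0,v_0)>0$.*

**Proof.** Part (a) follows by expanding the square. The lower bound in (b) comes from $a=w$ and $\ell=0$, and the rest of (b) follows from the constraints.

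For (c), the set $A[w_0]$ is compact and convex, possibly empty. Choose an affine $\ell_0$ that is positive at $v_0$ and negative on $A[w_0]$. There is an $\eta>0$ such that $\ell_0(v)\le0$ whenever $(w,v)\in A$ and $|w-w_0|\le\eta$. Otherwise, the growth bound would produce a cluster point in $A[w_0]$ at which $\ell_0\ge0$. On the rest of $A$, the growth bound gives $\ell_0(v)\le B'|w-w_0|^2$ for some $B'$. A small positive multiple of $\ell_0$ therefore meets the constraints. ∎

**Definition 2.** A *feature map* for a regression map $T$ is a continuous $\Phi:\mathcal L^2\to K$ that vanishes exactly on $M$, satisfies $\Phi(Z+v)=\Phi(Z)$ for $v\in M$, and has the following properties:

- (F1) $\langle a,\Phi(\cdot)\rangle$ is convex for every $a\in K$.
- (F2) If $W_n\in\Gamma$, $\Phi(W_n)\to\Phi(Z)$, and $PW_n\to v$, then $NZ+v\in\Gamma$.
- (F3) For some $B$, we have $\|PW\|\le B(1+|\Phi(W)|)$ on $\Gamma$.

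When $T$ and $\Phi$ are homogeneous, (F3) follows from (F2). Indeed, if (F3) failed, rescaling would give $W_n\in\Gamma$ with $\|PW_n\|=1$ and $\Phi(W_n)\to0$. Then (F2), with $Z=0$, would place a unit vector in $\Gamma\cap M$.

**Proposition 2.** *If $T$ has a feature map $\Phi$, then it is generated by the finite continuous error*
$$\mathcal E(Z)=\tfrac12|\Phi(Z)|^2+\pi(\Phi(Z),PZ),\qquad A=\{(\Phi(W),PW):W\in\Gamma\}.$$
*If $T$ and $\Phi$ are homogeneous, then $T$ is also generated by a continuous homogeneous error $\mathcal E^\circ$ that depends only on $(\Phi(Z),PZ)$, has minimum value $\mathcal D=|\Phi|$, and satisfies*
$$\mathcal E^\circ(Z)\le2|\Phi(Z)|+\|PZ\|.\tag{6}$$

**Proof.** The set $\{v:NZ+v\in\Gamma\}=-T(NZ)$ is convex, so by (F2) it contains $A[\Phi(Z)]$. Hence $Z\notin\Gamma$ implies $PZ\notin A[\Phi(Z)]$. Lemma 1 now gives $\mathcal E\ge\frac12|\Phi|^2$, with equality exactly on $\Gamma$.

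Since $\Phi$ is constant on $Y-M$ and this set meets $\Gamma$, the minimizers of $\mathcal E(Y-v)$ are exactly the elements of $T(Y)$. Moreover, $\mathcal E$ vanishes exactly on $\Gamma\cap M=\{0\}$. It is convex by (F1) and Lemma 1(a). It is locally bounded and hence continuous.

In the homogeneous case, $A$ is a cone. Define
$$\mathcal E^\circ(Z)=\sup_{a,t}\{\langle a,\Phi(Z)\rangle+\langle t,PZ\rangle\},$$
where $a\in K$, $t\in M$, $|a|\le2$, $\|t\|\le1$, and $\langle a,w\rangle+\langle t,v\rangle\le|w|$ on $A$. This functional is convex and homogeneous, and it satisfies (6). Taking $t=0$ gives $\mathcal E^\circ\ge|\Phi|$, and equality holds on $\Gamma$. By the preceding argument, it remains only to prove strict inequality for $Z\notin\Gamma$.

Put $(w_0,v_0)=(\Phi(Z),PZ)$ and take $\ell(v)=\langle t,v\rangle-b$ from Lemma 1(c). With $c=b+\frac12|w_0|^2$,
$$\langle w_0,w\rangle+\langle t,v\rangle\le c+\tfrac12|w|^2\quad\text{on }A,$$
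and the reverse inequality holds strictly at $(w_0,v_0)$. Evaluation at the origin gives $c\ge0$. Optimizing along rays of $A$ bounds the left side by $\sqrt{2c}\,|w|$ on $A$. At $(w_0,v_0)$, the left side exceeds $c+\frac12|w_0|^2\ge\sqrt{2c}\,|w_0|$.

Let $e=w_0/|w_0|$, with $e=0$ if $w_0=0$. For small $\epsilon>0$, the pair
$$\big((1-\epsilon\sqrt{2c})e+\epsilon w_0,\ \epsilon t\big)$$
is admissible and gives a value larger than $|w_0|$. ∎

## 3. Existence of measures of error

### 3.1. Regression maps and statistics

**Theorem 1** (Regression maps as optimal solutions). *Let $\dim M<\infty$. A regression map is generated by a measure of error if and only if it has a closed graph and satisfies (4) for some continuous convex $G$. The error can be taken finite and continuous.*

*For a homogeneous regression map, a closed graph alone is necessary and sufficient. The error can then also be taken homogeneous, with $\mathcal D(Y)=\|NY\|$.*

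**Proof.** Necessity is Proposition 1. For sufficiency, let
$$G_0(Z)=\max\{G(NZ)-G(0),0\},\qquad \Phi(Z)=(NZ,G_0(Z)),\qquad K=M^\perp\times[0,\infty).$$
Property (F1) is clear, and (F2) follows from the closed graph. If $W\in\Gamma$, then $-PW\in T(NW)$, so $\|PW\|\le G(0)+G_0(W)$. This gives (F3). In the homogeneous case, use $\Phi(Z)=NZ$ and $K=M^\perp$. Proposition 2 applies in both cases. ∎

This error depends on $M$, and thus on the explanatory variables. For statistics, the error can be made to depend on the distribution of its argument alone.

**Theorem 2** (Statistics as optimal solutions). *A statistic is generated by a law-invariant error if and only if it has a closed graph and satisfies (4) with a law-invariant continuous convex $G$. For a homogeneous statistic $S$, the following are equivalent:*

(a) *$S$ is generated by some measure of error;*

(b) *$S$ has a closed graph;*

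(c) *$S$ is generated by a finite, continuous, homogeneous, law-invariant error whose deviation is $\sigma$.*

**Proof.** Proposition 1 gives the necessity statements. For (b)⇒(c), let $K$ be the cone of nondecreasing functions in $\mathcal L^2(0,1)$ and set $\Phi(Z)=q_\cdot(Z)-E[Z]$. Then $|\Phi|=\sigma$, and (2) gives continuity and (F1).

Under the hypothesis of (F2), the functions $q_\cdot(W_n)\in\Gamma$ converge in $\mathcal L^2$ to a variable distributed as $Z-E[Z]+v$. The closed graph and law invariance of $S$ give (F2). The error from Proposition 2 is law invariant because $\Phi$ and the expectation are.

Without homogeneity, append $G_0$ to $\Phi$ as in the proof of Theorem 1. ∎

In particular, every continuous, single-valued, homogeneous statistic has a measure of error. Theorem 2 also shows how little that fact says about the resulting regression. For the error in (c),
$$\min_{C_0}\mathcal E\big(Y-C_0-\langle C,h(X)\rangle\big)=\sigma\big(Y-\langle C,h(X)\rangle\big).$$
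The slopes are those of least squares, whatever the statistic. Thus least squares followed by a superquantile shift, as studied by Chun et al. (2012), is itself the minimization of a convex error. More generally, if $\mathcal D_0$ is any finite deviation and $\epsilon>0$, then $\mathcal D_0+\epsilon\mathcal E$ has statistic $S$ and deviation $\mathcal D_0+\epsilon\sigma$.

### 3.2. Coherency

The superquantile error of Rockafellar et al. (2014) is finite, law invariant, and coherent. Coherency turns out to restrict how a statistic may depend on the lower tail. Define
$$d(Y,Y')=\int_0^{1/2}|q_\beta(Y)-q_\beta(Y')|\,d\beta+\Big(\int_{1/2}^1|q_\beta(Y)-q_\beta(Y')|^2d\beta\Big)^{1/2}.$$
We call $S$ *$d$-closed* if $d(Y_n,Y)\to0$, $c_n\in S(Y_n)$, and $c_n\to c$ imply $c\in S(Y)$. Let $\sigma_+(Y)=\|(Y-E[Y])_+\|$.

**Theorem 3** (Statistics of coherent errors). *A homogeneous statistic is generated by a finite, law-invariant, coherent error if and only if it is $d$-closed. The error can always be chosen so that its measure of risk $E[Y]+\mathcal D(Y)$ equals*
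$$\mathcal R^*(Y)=E[Y]+\frac14\Big(\int_0^1L_\beta(Y)^2d\beta+\sigma_+(Y)^2\Big)^{1/2}.$$

**Proof.** Let $\mathcal E$ be such an error. Being finite and closed, it is continuous. It is therefore the support function of a set $\mathcal Q$ with $\|Q\|\le B$ for all $Q\in\mathcal Q$. Monotonicity gives $E[(Q+1)Z]\le\mathcal V(Z)\le0$ for $Z\le0$, so $Q\ge-1$. By law invariance and (2),
$$\mathcal E(Z)=\sup_{Q\in\mathcal Q}\int_0^1q_\beta(Q)q_\beta(Z)\,d\beta.$$
For $\beta\le1/2$ we have $-1\le q_\beta(Q)\le\sqrt2B$. Hence $\mathcal E$ is Lipschitz with respect to $d$. Passing to the limit in $\mathcal E(Y_n-c_n)\le\mathcal E(Y_n-c')$, for each $c'$, proves that its statistic is $d$-closed.

Conversely, let $S$ be $d$-closed. Take $\Phi(Z)=(L_\cdot(Z),\sigma_+(Z))$, with values in the nonnegative cone of $\mathcal L^2(0,1)\times\mathbb R$. Only (F2) needs proof. Under its hypothesis, let $g_n$ and $g$ be the centered quantile functions of $W_n$ and $Z$.

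Along a subsequence, (3) gives $g_n\to g$ almost everywhere. Since $\|(g_n)_+\|\to\|g_+\|$, the positive parts converge in $\mathcal L^2$. All these functions have mean zero, so $\int(g_n)_-\to\int g_-$, and Scheffé's lemma gives convergence of the negative parts in $\mathcal L^1$. On $(1/2,1)$, monotonicity gives the uniform bound $(g_n)_-\le2\int_0^1(g_n)_-$, so they also converge in $\mathcal L^2(1/2,1)$. Thus $d(W_n,Z-E[Z]+v)\to0$ along the subsequence, and (F2) follows.

Let $\mathcal E=\mathcal E^\circ/4$, with $\mathcal E^\circ$ from Proposition 2. If $Z\le0$, then $L_\beta(Z)$ and $\sigma_+(Z)$ are at most $|E[Z]|$. By (6),
$$\mathcal E(Z)\le\tfrac14(2\sqrt2+1)|E[Z]|\le-E[Z].$$
The regret is therefore nonpositive on nonpositive variables. Being subadditive, it is nondecreasing. The deviation is $|\Phi|/4$, which gives $\mathcal R^*$. ∎

## 4. Conditioning analysis

### 4.1. The optimal condition number

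We now ask how closely a generating error can resemble least squares. A finite continuous error has *condition number at most $\kappa$* if there are $0<\lambda_1\le\lambda_2\le\kappa\lambda_1$ such that
$$\mathcal E-\tfrac{\lambda_1}2\|\cdot\|^2\quad\text{and}\quad\tfrac{\lambda_2}2\|\cdot\|^2-\mathcal E\quad\text{are convex}.\tag{7}$$
In this section $M$ may be infinite-dimensional. By equivariance, the Lipschitz constant of a regression map is at least one.

**Lemma 2.** *Let $\gamma\in[0,1)$. A regression map is single-valued with Lipschitz constant at most $(1-\gamma^2)^{-1/2}$ if and only if*
$$\|P(W-W')\|\le\gamma\|W-W'\|\quad\text{for all }W,W'\in\Gamma.\tag{8}$$

**Proof.** The graph of $T$ consists of the pairs $(W+v,v)$ with $W\in\Gamma$ and $v\in M$. With $\Delta=W-W'$, the first property says that $(1-\gamma^2)\|u\|^2\le\|\Delta+u\|^2$ for all $u\in M$. Equivalently,
$$\gamma^2\|u\|^2+2\langle P\Delta,u\rangle+\|\Delta\|^2\ge0\quad\text{for all }u\in M.$$
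This holds exactly when $\|P\Delta\|\le\gamma\|\Delta\|$. ∎

**Theorem 4** (Optimal conditioning). *A regression map $T$ is generated by an error with finite condition number if and only if it is single-valued and Lipschitz. If its least Lipschitz constant is $\Lambda$, then the least condition number is*
$$\kappa(T)=\big(\Lambda+\sqrt{\Lambda^2-1}\big)^2.$$
*This value is attained by an error with $\mathcal D(Y)=\frac12\|NY\|^2$. That error is law invariant if $T$ is a statistic, and positively homogeneous of degree two if $T$ is homogeneous.*

**Proof.** Suppose that $\mathcal E$ generates $T$ and satisfies (7). By the Baillon–Haddad theorem (Bauschke & Combettes, 2017, Theorem 18.15), $\mathcal E$ is differentiable and $\nabla\mathcal E-\frac12(\lambda_1+\lambda_2)I$ is Lipschitz with constant $\frac12(\lambda_2-\lambda_1)$. On $\Gamma$, optimality gives $P\nabla\mathcal E=0$. Applying $P$ therefore yields (8) with $\gamma=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$. By Lemma 2, $T$ is Lipschitz and $\gamma\ge\sqrt{1-\Lambda^{-2}}$. Hence
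$$\frac{\lambda_2}{\lambda_1}=\frac{1+\gamma}{1-\gamma}\ge\kappa(T).$$

Conversely, set $\gamma=\sqrt{1-\Lambda^{-2}}$, so that (8) holds. For $W\in\Gamma$, define
$$U_W^\pm(Z)=\tfrac12\big(\|NZ\|^2+\|P(Z-W)\|^2\pm\gamma\|Z-W\|^2\big).$$
Each $U_W^\pm$ is $\frac12(1\pm\gamma)\|\cdot\|^2$ plus an affine function. We claim that $U_{W'}^-\le U_W^+$ for all $W,W'\in\Gamma$. With $x=Z-W$ and $y=Z-W'$, (8) gives
$$\|Py\|^2-\|Px\|^2=\langle P(y-x),y+x\rangle\le\gamma\|y-x\|\,\|y+x\|\le\gamma\big(\|x\|^2+\|y\|^2\big),$$
which is the claim. Now let
$$g=\inf_{W\in\Gamma}U_W^+-\tfrac{1-\gamma}2\|\cdot\|^2,\qquad\mathcal E=\tfrac{1-\gamma}2\|\cdot\|^2+\operatorname{conv}g,$$
where $\operatorname{conv}g$ is the largest convex minorant of $g$. Each $U_W^--\frac{1-\gamma}2\|\cdot\|^2$ is an affine minorant of $g$. Consequently,
$$U_W^-\le\mathcal E\le U_W^+\quad\text{for every }W\in\Gamma.\tag{9}$$
Taking $W=0$ shows that $\mathcal E$ is a finite continuous measure of error.

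Since $g$ is an infimum of functions of the form $\gamma\|\cdot\|^2$ plus affine,
$$g(Z+D)+g(Z-D)\le2g(Z)+2\gamma\|D\|^2.$$
Shifting all points of a convex combination by $\pm D$ shows that $\operatorname{conv}g$ satisfies the same inequality. Thus $\frac{1+\gamma}2\|\cdot\|^2-\mathcal E$ is midpoint convex and continuous, hence convex. This proves (7) with $\lambda_1=1-\gamma$ and $\lambda_2=1+\gamma$.

Applying (9) with $W=Y-T(Y)$ gives, for every $v\in M$,
$$\tfrac{1-\gamma}2\|v-T(Y)\|^2\le\mathcal E(Y-v)-\tfrac12\|NY\|^2\le\tfrac{1+\gamma}2\|v-T(Y)\|^2.\tag{10}$$
Hence $\mathcal E$ generates $T$ with the stated minimum value.

If $\Gamma$ is a cone, then the construction is homogeneous of degree two. If $T$ is a statistic, then it is invariant under invertible measure-preserving transformations of $(0,1)$. Such transformations carry a variable arbitrarily close in $\mathcal L^2$ to any other with the same distribution. Continuity then gives law invariance. ∎

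For linear maps and quadratic errors, the lower bound is Wielandt's inequality. Theorem 4 shows that nonlinearity of the procedure costs nothing in conditioning.

### 4.2. Superquantiles

**Corollary 1.** *Let $\alpha\in(0,1)$. The least condition number of an error generating $\bar q_\alpha$ is*
$$\kappa_\alpha=\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.$$
*Moreover, for each $X$ there is an error, depending on $X$ and with condition number at most $\kappa_\alpha$, that has the following property. For every $Y\in\mathcal L^2$ and every nonempty closed convex class $\mathcal F$ of square-integrable functions of $X$, the minimizer $\hat f$ of $\mathcal E(Y-f)$ over $\mathcal F$ satisfies*
$$\|\hat f-\bar q_\alpha(Y|X)\|\le\sqrt{\kappa_\alpha}\,\min_{f\in\mathcal F}\|f-\bar q_\alpha(Y|X)\|.$$

**Proof.** The Cauchy–Schwarz inequality and nonexpansiveness of the quantile map give
$$|\bar q_\alpha(Y)-\bar q_\alpha(Y')|\le(1-\alpha)^{-1/2}\|Y-Y'\|.$$
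Equality holds when $Y'=0$ and $Y$ is the indicator of an event of probability $1-\alpha$. Theorem 4 therefore applies with $\gamma=\sqrt\alpha$.

The same inequality, applied conditionally, bounds the Lipschitz constant of $T(Y)=\bar q_\alpha(Y|X)$. Here $M$ consists of all square-integrable functions of $X$. The final assertion follows from (10). ∎

The dependence on $X$ cannot be removed, for the reason identified by Gneiting (2011). Let $X$ be a fair coin. On one side let $Y=0$. On the other, let $Y=1$ with probability $(1-\alpha)/2$ and $Y=-1$ otherwise. Then $\bar q_\alpha(Y|X)=0$ but $\bar q_\alpha(Y)>0$, so under any error with statistic $\bar q_\alpha$ a constant fits better than the true function. In the next section, dependence on $X$ enters through auxiliary variables.

## 5. Expected losses and computational methods

### 5.1. A convex loss for superquantiles

A *convex loss with auxiliary variables* is a jointly convex, jointly homogeneous function $\varphi:\mathbb R\times\Theta\to[0,\infty)$, where $\Theta$ is a convex cone in a Hilbert space and need not contain the origin. It defines the convex, homogeneous, law-invariant functional
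$$\mathcal E_\varphi(Z)=\inf_{\theta\in\Theta}E[\varphi(Z,\theta)].$$

Fix $\alpha\in(0,1)$. For $k,t\in\mathbb R$ and $s>0$, let
$$\varphi_\alpha(z;k,s,t)=\frac s2+\frac{u^2+k^2}{2s}+\rho_\alpha\Big(\Big(1-\frac ks\Big)u-t\Big),\qquad u=z+\frac k{1-\alpha}.\tag{11}$$
Giving a quantile loss a variable weight is the device of Fissler and Ziegel (2016) and Frongillo and Kash (2021), and $s$ is a concomitant scale as in Huber (1981). The quadratic terms in (11) make the product convex, jointly with the residual.

**Theorem 5** (Three auxiliary variables). *The function $\varphi_\alpha$ is a convex loss with auxiliary variables. The functional $\mathcal E_{\varphi_\alpha}$ is a finite continuous error with statistic $\bar q_\alpha$ and deviation $L_\alpha+\sqrt{\sigma^2-L_\alpha^2}$.*

**Proof.** At $s=1$, (11) is the maximum over $\xi\in\{\alpha,\alpha-1\}$ of
$$\tfrac12(1+u^2+k^2)-\xi ku+\xi(u-t).$$
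Both quadratics are convex because $|\xi|<1$. The loss is the perspective of their maximum, composed with a linear map, so it is convex and homogeneous.

Write $L=L_\alpha(Z)$, $r=\sqrt{\sigma(Z)^2-L^2}$, and $\bar q=\bar q_\alpha(Z)$. Note that $L\le r$. By (1),
$$\min_tE[\rho_\alpha(\lambda Z-t)]\ge\lambda L,\quad\text{with equality if }\lambda\ge0.\tag{12}$$
For $\lambda<0$, the inequality holds because its left side is nonnegative. Using $E[Z]=\bar q-L/(1-\alpha)$ and completing squares, we obtain
$$\begin{aligned}E[\varphi_\alpha(Z;k,s,t)]&\ge L+\frac s2+\frac1{2s}\Big[r^2+\Big(\bar q+\frac{k-L}{1-\alpha}\Big)^2+(k-L)^2\Big]\\&\ge L+\frac s2+\frac{r^2+c_\alpha\bar q^{\,2}}{2s},\qquad c_\alpha=\frac{(1-\alpha)^2}{1+(1-\alpha)^2}.\end{aligned}\tag{13}$$
Thus $\mathcal E_{\varphi_\alpha}(Z)\ge L+\sqrt{r^2+c_\alpha\bar q^{\,2}}$. This bound is positive for $Z\ne0$, and it exceeds $L+r$ when $\bar q\ne0$.

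If $\bar q=0$ and $Z$ is nonconstant, then the value $L+r$ is attained at
$$k=L,\qquad s=r,\qquad t=(1-L/r)\big(q_\alpha(Z)-E[Z]\big).\tag{14}$$
Taking $k=t=0$ gives $\mathcal E_{\varphi_\alpha}(Z)\le2\|Z\|$, which covers $Z=0$ and proves continuity. Since $L+r$ is unaffected by translation, the conclusion follows. ∎

### 5.2. General statistics

**Theorem 6** (Universality of convex expected losses). *A homogeneous statistic $S$ is generated by an error of the form $\mathcal E_\varphi$ if and only if its graph is closed. If $S(Y)$ is a continuous function of $E[Y]$, $\sigma(Y)$, and $J\ge1$ superquantiles of $Y$, then $2J+2$ real auxiliary variables suffice.*

**Proof.** Necessity follows from Proposition 1. For sufficiency, let $\beta_1,\beta_2,\dots$ be dense in $(0,1)$, let $c_j=2^{-j}$, and let $H$ be the sequence space with norm $|k|^2=\sum_jc_jk_j^2$. Define
$$\mathbf L(Z)=(L_{\beta_j}(Z))_j,\qquad\bar L(Z)=\sum_jc_jL_{\beta_j}(Z),\qquad r(Z)^2=\sigma(Z)^2-\tfrac14|\mathbf L(Z)|^2.$$
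Then $\sigma/2\le r\le\sigma$. Consider
$$A=\{(\mathbf L(W)/2,\ E[W]):W\in\Gamma,\ r(W)=1\}.$$
Property (F3) for the feature map of Theorem 2 shows that the second coordinate is bounded in absolute value on $A$, say by $B$. Take $\pi$ from Lemma 1 with $K=H$, and set $\tilde\pi(k,\mu)=\pi(k,\mu)+(|\mu|-B)_+$. Then $\frac12|k|^2+\tilde\pi$ is convex and continuous, and $\tilde\pi$ vanishes on $A$. We claim that
$$r(Z)=1\text{ and }Z\notin\Gamma\quad\Longrightarrow\quad\tilde\pi(\mathbf L(Z)/2,E[Z])>0.\tag{15}$$

To see this, suppose that $W_n\in\Gamma$, $r(W_n)=1$, $\mathbf L(W_n)\to\mathbf L(Z)$, and $E[W_n]\to v$. The normalization forces $\sigma(W_n)\to\sigma(Z)$. Together with (3), this gives $\mathcal L^2$ convergence of the centered quantile functions. Hence $Z-E[Z]+v\in\Gamma$. The set of $v$ with this last property is convex and excludes $E[Z]$, so Lemma 1(c) proves (15).

For $\mu\in\mathbb R$ and $k,t\in H$, let
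$$\psi(z,\mu,k,t)=1+(z-\mu)^2+|k|^2+\sum_jc_j\rho_{\beta_j}\big((1-k_j)(z-\mu)-t_j\big)+\tilde\pi(k,\mu).$$
Each function $u^2+\frac12k_j^2+\rho_{\beta_j}((1-k_j)u-t_j)$ is convex, as in Theorem 5. The remaining terms are $1+\frac12|k|^2+\tilde\pi$. Thus $\psi$ is convex. We take its perspective,
$$\varphi(z;\mu,k,t,s)=s\,\psi(z/s,\mu/s,k/s,t/s),\qquad s>0.$$
Choosing $\mu=0$ and $k=t=0$ bounds $\mathcal E_\varphi(Z)$ by a multiple of $\|Z\|$. Hence $\mathcal E_\varphi$ is continuous and vanishes at $0$. By (12),
$$E[\varphi]\ge\bar L+s+\frac{r^2+(E[Z]-\mu)^2+|k-\mathbf L/2|^2}{s}+s\,\tilde\pi(k/s,\mu/s).\tag{16}$$
If all $k_j\le s$, then the infimum over $t$ equals the right side. To approach it, optimize finitely many $t_j$ and set the rest to zero.

It follows from (16) that $\mathcal E_\varphi\ge\bar L+2r$. We show that equality holds exactly on $\Gamma$.

- For nonconstant $Z\in\Gamma$, equality follows from the choice $\mu=E[Z]$, $k=\mathbf L/2$, $s=r$.
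- For nonconstant $Z\notin\Gamma$, normalize $r(Z)=1$. Equality would force $s\to1$, $\mu\to E[Z]$, $k\to\mathbf L/2$, and $\tilde\pi\to0$ along a minimizing sequence. This contradicts (15).
- For a constant $Z=c\ne0$, equality would force $s\to0$ and $\mu\to c$. But then $s\tilde\pi(k/s,\mu/s)\ge|\mu|-Bs\to|c|>0$, a contradiction.

Since $\bar L+2r$ is translation invariant and positive for nonconstant variables, $\mathcal E_\varphi$ is an error that generates $S$.

For the last assertion, use only the $J$ given levels, with $c_j=1/J$. In the proof of (15), the mean, the standard deviation, and these superquantiles converge. Continuity then gives $Z-E[Z]+v\in\Gamma$, and the rest is unchanged. ∎

### 5.3. Tracking

An expected loss can be used with a single observation at each value of $X$. Letting the auxiliary variables depend on $X$ gives the convex problem
$$\min_{f,\theta}\ E\big[\varphi(Y-f(X),\theta(X))\big].\tag{17}$$

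**Theorem 7** (Tracking of conditional statistics).

(a) *Let $Y\in\mathcal L^2$ have positive conditional variance given $X$ almost surely, and let $\varphi=\varphi_\alpha$. Let $e^*$ be the infimum in (17) over all measurable functions. It is attained by $f(X)=\bar q_\alpha(Y|X)$ together with the conditional versions of (14). Every feasible choice satisfies*
$$E\big[\varphi_\alpha(Y-f(X),\theta(X))\big]-e^*\ge\frac{c_\alpha}2E\Big[\frac{(f(X)-\bar q_\alpha(Y|X))^2}{s(X)}\Big].$$

(b) *Let $\mathcal E_\varphi$ generate a single-valued statistic $S$, with $\varphi$ from Theorem 5 or 6. Suppose that $Y=a(X)+b(X)\varepsilon$, where $\varepsilon\in\mathcal L^2$ is independent of $X$, the functions $a,b$ lie in the span of $1,h_1,\dots,h_m$, each $h_i(X)\in\mathcal L^2$, and $b(X)>0$ almost surely. In (17), restrict $f$ to that span and take $\theta=\theta_0+\sum_ih_i\theta_i$ with $\theta(X)\in\Theta$ almost surely. After taking the infimum over $\theta$, the almost surely unique minimizer is*
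$$f(X)=a(X)+b(X)S(\varepsilon)=S(Y|X).$$

**Proof.** For (a), apply (13) conditionally on $X$, use $s/2+r^2/(2s)\ge r$, and integrate. By (14), the stated functions attain the expectation of the conditional value of $L+r$. This expectation is finite and equals $e^*$.

For (b), put $e(c)=\mathcal E_\varphi(\varepsilon-c)$. Conditioning and homogeneity bound the objective below, for every $\theta$, by
$$E\Big[b(X)\,e\Big(\frac{f(X)-a(X)}{b(X)}\Big)\Big]\ge E[b(X)]\,e(S(\varepsilon)).$$
The last inequality is strict unless $f(X)=a(X)+b(X)S(\varepsilon)$ almost surely. For that $f$, the feasible choices $\theta(X)=b(X)\vartheta$, with $\vartheta\in\Theta$, give the values $E[b(X)]\,E[\varphi(\varepsilon-S(\varepsilon),\vartheta)]$. Their infimum is the lower bound. ∎

With $\nu$ observations and $\varphi=\varphi_\alpha$, the problem in (b) minimizes $\nu^{-1}\sum_jw_j$ subject to
$$w_j\ge\frac{s_j}2+\frac{u_j^2+k_j^2-2\xi k_ju_j}{2s_j}+\xi(u_j-t_j),\qquad\xi\in\{\alpha,\alpha-1\},\quad j=1,\dots,\nu.$$
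Here $u_j,k_j,s_j,t_j$ are affine in $4(m+1)$ coefficients. After closure at $s_j=0$, this is a second-order cone program with $2\nu$ cone constraints. The exact linear program of Rockafellar et al. (2014), which minimizes a different error, has on the order of $(1-\alpha)\nu^2$ variables.

## 6. Examples

### 6.1. Example 1: Statistics that pass and fail

Let $S(Y)=\int_0^1w(\beta)q_\beta(Y)\,d\beta$, where $w\in\mathcal L^2$ has integral one and may change sign. Differences of quantile functions are dense in $\mathcal L^2$, so Theorem 4 applies with $\Lambda=\|w\|$. If $w$ is bounded on $(0,1/2)$, then Theorem 3 also gives a coherent error. This covers trimmed means and range value-at-risk.

The Hodges–Lehmann statistic is the median interval of the average of two independent copies of $Y$. Its graph is closed under convergence in distribution, so it also has a coherent error.

For $\lambda\ne0$, the statistic $E[Y]+\lambda\sigma(Y)$ has a smooth, strongly convex error. It has no finite, law-invariant, coherent one. Indeed, if $Y_n=-\sqrt n$ with probability $1/n$ and is zero otherwise, then $d(Y_n,0)\to0$ while $S(Y_n)\to\lambda$.

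The lower quantile, taken as a single value, does not have a closed graph. No error on $\mathcal L^2$ generates it, although the full quantile interval is generated by the usual quantile error.

### 6.2. Example 2: Least trimmed squares

Let $\Omega$ consist of $\nu$ data points, and let $F(Z)$ be the sum of the $n$ smallest squared entries of $Z$ (Rousseeuw, 1984). Assume that no nonzero element of $M$ vanishes at $n$ points.

Continuity and homogeneity of degree two show that $\operatorname{argmin}_{v\in M}F(Y-v)$ is nonempty, locally bounded, and has a closed graph. By Carathéodory's theorem, the same holds for its convex hull. Theorem 1 therefore gives a convex homogeneous error that reproduces least trimmed squares whenever the latter has a unique solution. The error depends on the design, and its existence does not make the estimator easier to compute.

### 6.3. Example 3: Heteroscedastic tracking

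Rockafellar et al. (2014, Example 1) consider $Y=X_1+X_2\varepsilon$, with $X$ uniform on $[-1,1]\times[0,1]$, an independent standard normal $\varepsilon$, and $\alpha=0.9$. The conditional superquantile is $x_1+1.755x_2$. With 10,000 observations, their fit is approximately $0.08+1.00x_1+1.64x_2$.

Theorem 7 applies to this model. The population problem (17) with four affine functions is solved, up to rounding, by
$$f=x_1+1.755x_2,\qquad k=0.1755x_2,\qquad s=0.984x_2,\qquad t=1.053x_2,$$
and every solution has this $f$.

## 7. Conclusions

For homogeneous statistics on $\mathcal L^2$, a closed graph is the only requirement for a generating measure of error. A finite, law-invariant, coherent error exists exactly when the graph is $d$-closed. A smooth, strongly convex error exists exactly when the statistic is Lipschitz, and the Lipschitz constant determines the best condition number.

The existence of an error does not by itself justify reading the fitted function as a conditional statistic, since every admissible homogeneous statistic is compatible with least-squares slopes. Tracking is obtained by letting the error, or its auxiliary variables, depend on the explanatory variables. For superquantiles, one explicit convex loss with three auxiliary variables achieves this. Our tracking results concern the population problem. We have not derived sampling rates or shown that three is the least possible number.
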